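# A Necessary and Sufficient Condition for the Convergence of Quasi-Hyperbolic Momentum under Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-hyperbolic momentum (QHM) has a learning rate $\alpha_k$, a momentum parameter $\beta_k$ and an interpolation weight $\nu_k$. Gitman, Lang, Zhang and Xiao gave sufficient conditions for its almost sure convergence on smooth nonconvex functions when $\beta_k\to0$ or $\nu_k\beta_k\to1$. We determine all sequences $\{\alpha_k\}$ and $\{\beta_k\}$ for which QHM converges on every such problem and for every choice of $\{\nu_k\}$. No monotonicity or regularity is assumed. Besides summability and bounded memory, the criterion requires $(\beta_1\cdots\beta_k)^{-3/2}$ to be asymptotically convex as a function of the accumulated learning rate. If this last condition alone fails, the objective can tend to infinity with exact gradients. We also compute the optimal local rate for every fixed $\nu$, which proves a conjecture of the same authors.

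## 1 Introduction

Consider the stochastic optimization problem
$$\min_{x\in\mathbb R^n}\ F(x)=\mathbf E_\zeta[f(x,\zeta)],$$
and let $g^k$ be a stochastic gradient at $x^k$. The QHM algorithm of Ma and Yarats [1] starts from $d^{-1}=0$ and iterates
$$d^k=(1-\beta_k)g^k+\beta_kd^{k-1},\qquad x^{k+1}=x^k-\alpha_k\big[(1-\nu_k)g^k+\nu_kd^k\big].\tag{1}$$
Its special cases include stochastic gradient descent (SGD, $\nu_k=0$), the normalized stochastic heavy ball (SHB, $\nu_k=1$), and a version of Nesterov's method (NAG, $\nu_k=\beta_k$).

Gitman et al. [2] analyze (1) for objectives with bounded gradients. Their Theorem 1 gives $\liminf\|\nabla F(x^k)\|=0$ almost surely, for arbitrary $\nu_k\in[0,1]$, when $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\beta_k\to0$. Their Theorem 2 treats $\nu_k\beta_k\to1$ with bounded noise. These conditions exclude many schedules with restarts, cycles or staircases. We ask exactly which schedules converge.

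### 1.1 Contributions and outline

- In Section 3 we replace the hypotheses of [2, Theorem 1] by a necessary and sufficient condition. We also strengthen the conclusion to $\nabla F(x^k)\to0$ with convergence of $F(x^k)$, and we allow unbounded gradients and growing variance. For a prescribed sequence $\nu_k\to1$, we find the critical exponent in the condition.
- In Section 4 we minimize the local rate of [2, Theorem 3] over $\alpha$ and $\beta$ in closed form. The optimum is strictly decreasing in $\nu$, which settles the conjecture made there.
- In Section 5 we apply the criterion to concrete schedules. For example, switching between SGD and SHB can diverge even though each converges.

The proofs are in the appendices.

## 2 Related work

**Asymptotic convergence.** The analysis in [2] builds on Gupal and Bazhenov [3] and on work of Ruszczyński and Syski. Our notion of convergence follows Bertsekas and Tsitsiklis [4]. For fixed momentum, almost sure convergence is established in [5, 6], and Jin et al. [7] obtain necessary and sufficient step-size conditions under weaker moment assumptions than ours.

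For varying momentum, Sebbouh et al. [8] use schedules coupled to the learning rate. Vidyasagar [9] allows random parameters and biased gradients, with momentum that varies slowly and stays away from one. Imaizumi and Iiduka [10] give sufficient conditions for QHM with increasing batches.

The closest work is that of Gadat, Panloup and Saadane [11]. They treat SHB on coercive objectives when the ratio $\alpha_k/(1-\beta_k)$ is monotone and grows at rate less than $2$ per unit of accumulated learning rate. The mechanical energy that we use, and the constant $2$ as a sufficient bound, appear there. We add arbitrary schedules, the dependence on $\nu_k$, and necessity.

Our proofs also use the ODE method [12], time windows as in [6], and rare noise shocks as in [7, 13]. The idea of extracting energy from a system that is not passive comes from dissipativity theory [14].

**Local convergence rate.** The optimal rates at $\nu=0$ and $\nu=1$ are classical [15]. The root conditions that we use are standard in the study of two-step methods [16, 17]. Global rates of constant-parameter methods, studied recently in [17, 18, 19], are a separate question.

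## 3 Asymptotic convergence

The starting point and the parameters $\alpha_k>0$, $\beta_k\in[0,1)$, $\nu_k\in[0,1]$ are deterministic. We write $\mathbf E_k$ for expectation given the past.

**Assumption 1.**

1. $\nabla F$ is $L$-Lipschitz, and $F\ge F_*>-\infty$.
2. $g^k=\nabla F(x^k)+\xi^k$, where $\mathbf E_k[\xi^k]=0$ and $\mathbf E_k\|\xi^k\|^2\le C\,(1+F(x^k)-F_*)$ for some constant $C$.

We call a schedule $\{\alpha_k,\beta_k,\nu_k\}$ *convergent* if, for every problem satisfying Assumption 1 and every $x^0$, almost surely
$$\nabla F(x^k)\to0\quad\text{and}\quad F(x^k)\text{ has a finite limit.}$$

Define
$$t_k=\sum_{i<k}\alpha_i,\qquad B(s,t)=\prod_{k:\ s<t_k\le t}\beta_k,\qquad \eta_j=(1-\beta_j)\sum_{k\ge j}\alpha_k\,\beta_{j+1}\cdots\beta_k .$$
Thus $B(s,t)$ is the fraction of the buffer that survives from time $s$ to time $t$, and $\eta_j$ is the total step that SHB takes along $g^j$. For an exponent $\vartheta>0$, consider the following conditions, with $0^{-\vartheta}=\infty$:
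$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\eta_k^2<\infty;\tag{C1}$$
$$\limsup_{t\to\infty}B(t,t+\ell)<1\quad\text{for some }\ell>0;\tag{C2}$$
$$\liminf_{t\to\infty}\big[B(t-h,t)^{\vartheta}+B(t,t+h)^{-\vartheta}\big]\ge2\quad\text{for every }h>0.\tag{C3}$$

**Theorem 1.** *Fix $\underline\nu\in[0,1)$ and let $\vartheta=(3+\underline\nu)/2$. For arbitrary sequences $\{\alpha_k\}$ and $\{\beta_k\}$, the following are equivalent.*

- *(a) The schedule is convergent for every sequence $\{\nu_k\}\subset[\underline\nu,1]$.*
- *(b) Conditions (C1), (C2) and (C3) hold.*

*Under (b), we also have $\sum_k\alpha_k\mathbf E\|\nabla F(x^k)\|^2<\infty$. If (b) fails, there is a counterexample in dimension at most two with bounded gradient and bounded noise variance.*

The setting of [2, Theorem 1] is $\underline\nu=0$, so $\vartheta=3/2$.

To interpret (C3), suppose that $1-\beta_k\approx\alpha_k/m(t_k)$ for a smooth positive function $m$, the *mass*. Then $B(s,t)\approx W(s)/W(t)$, where $W'/W=1/m$. Condition (C3) is asymptotic midpoint convexity of $W^\vartheta$, and convexity of $W^\vartheta$ is equivalent to $m'\le\vartheta$. The mass may therefore fall at any speed, but it may rise only at a limited speed.

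As $\underline\nu\to1$, the exponent tends to $2$. This value is critical for every prescribed sequence $\nu_k\to1$.

**Theorem 2.** *Let $\nu_k\to1$, and assume (C1) and (C2). If (C3) holds for some $\vartheta\in[3/2,2)$, the schedule is convergent. If (C3) fails for $\vartheta=2$, there is a function on $\mathbb R^2$, bounded below and with bounded Lipschitz gradient, on which QHM with exact gradients has $F(x^k)\to+\infty$ and $\limsup\|\nabla F(x^k)\|>0$.*

Theorem 2 leaves open the boundary case in which (C3) holds for $\vartheta=2$ and for no smaller exponent. Theorem 1 has no such gap.

**Corollary 1.** *If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2/(1-\beta_k)<\infty$, the schedule is convergent for every $\{\nu_k\}\subset[0,1]$.*

This special case already contains [2, Theorem 1]. It also contains [2, Theorem 2] whenever $1-\nu_k\beta_k=O(1-\beta_k)$, as holds for SHB and NAG.

Some such restriction is needed, because the proof of [2, Theorem 2] uses $\nu_k\beta_k$ in place of $\beta_k$ in the recursion for $d^k$. For a counterexample, take
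$$\alpha_k=(k+1)^{-1},\qquad 1-\nu_k\beta_k=(k+1)^{-3/4},\qquad \beta_0=0,\qquad 1-\beta_k=2^{-k-3}\ \ (k\ge1).$$
This schedule satisfies the hypotheses printed there. With $F(x)=\sqrt{1+x^2}$, $x^0=1$ and no noise, we have $d^k\ge2^{-1/2}-1/4$ for all $k$. Hence $x^k\to-\infty$ and $|F'(x^k)|\to1$.

## 4 Optimal local convergence rate

Now let the parameters be constant, and let $F$ be quadratic with extreme Hessian eigenvalues $0<\mu<L$. Put $\kappa=L/\mu$. The rate in [2, Theorem 3] is the largest modulus of a root of $P_\mu$ or $P_L$, where
$$P_\lambda(z)=(z-1)(z-\beta)+\alpha\lambda\,[z-\beta+\nu\beta(1-z)].$$
Let $R^*(\nu,\kappa)$ be its infimum over $\alpha>0$ and $\beta\in[0,1)$. Gitman et al. conjectured that $R^*$ decreases in $\nu$, and suspected that it might have no analytic formula. It is a root of a quartic.

**Theorem 3.** *For $\nu\in[0,1]$, the rate $R^*(\nu,\kappa)$ is the unique solution $\rho\in\big[\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\frac{\kappa-1}{\kappa+1}\big]$ of*
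$$\nu=\frac4{(\kappa-1)(1+\rho)}\cdot\frac{\rho}{(3\kappa+1)\rho-(\kappa-1)}\cdot\Big(\kappa+1-\frac2{1-\rho}\Big)^2.\tag{2}$$
*For $\nu>0$, the unique optimal parameters are*
$$\beta^*=\frac{4\kappa\rho^2}{(\kappa-1)(1+\rho)}-\rho,\qquad\alpha^*=\frac{(1-\rho)^2}{\mu(1-\beta^*)}.\tag{3}$$
*Both $R^*$ and $\beta^*$ are strictly decreasing in $\nu$.*

For fixed $\nu<1$ and $\kappa\to\infty$, equation (2) gives $1-R^*\sim2/((1-\sqrt\nu)\kappa)$. A fixed $\nu<1$ thus gains only a constant factor over gradient descent.

## 5 Practical implications

In the following examples, the condition on $\eta_k$ follows from inequality (11) in Appendix A.4.

**Power laws.** Let $\alpha_k=(k+1)^{-\omega}$ and $1-\beta_k=(k+1)^{-c}$, with $c\ge0$. Conditions (C1)–(C3) hold exactly when $1/2<\omega\le1$ and $c\le\omega$. Indeed, $B(t,t+h)$ tends to $0$, $e^{-h}$ or $1$ according as $c<\omega$, $c=\omega$ or $c>\omega$.

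**Staircases.** For $k\ge1$, let $\hat k=2^{\lfloor\log_2k\rfloor}$. The schedule $\alpha_k=1/\hat k$, $\beta_k=1-1/k$ is convergent for every $\{\nu_k\}$. Here $B(t_i,t_k)=i/k$, and $k$ is a convex function of $t_k$ that doubles in each unit of time.

Now put the staircase in the momentum, so that $\alpha_k=1/k$ and $\beta_k=1-1/\hat k$. For small $h$, the bracket in (C3) at the times $t_{2^i}$ tends to
$$e^{-2\vartheta(1-e^{-h})}+e^{\vartheta(e^h-1)}=2-\vartheta h+O(h^2).$$
By Theorem 2, both SHB and NAG can diverge. This happens although the schedule is monotone and has less momentum than the convergent choice $\beta_k=1-1/k$.

**Switching.** Let $\alpha_k=1/(k+1)$ and, for large $k$, let $1-\beta_k=\alpha_k/m(t_k)$. Take $m$ smooth, positive and periodic, with $3/2<\max m'<2$. Then SGD and SHB both converge, but some sequence $\nu_k\in\{0,1\}$ drives an objective to infinity.

## 6 Conclusion

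Convergence of QHM for all interpolation weights is equivalent to three conditions: square-summable steps with infinite total length, bounded memory, and a limit on how fast the mass can rise. The necessity statements concern our notion of convergence and the full class of smooth objectives bounded below. Coercive objectives can tolerate longer memory [11]. A complete criterion for each individual sequence $\{\nu_k\}$ remains open.

# Appendix

## A Asymptotic Convergence Proofs

The constant $C$ may change from line to line. Put $G^k=\nabla F(x^k)$. Split the buffer as $d^k=D^k+N^k$, where $D^{-1}=N^{-1}=0$ and
$$D^k=\beta_kD^{k-1}+(1-\beta_k)G^k,\qquad N^k=\beta_kN^{k-1}+(1-\beta_k)\xi^k.$$
Then $x^k=x^0-\sum_{i<k}\alpha_iv^i-S^k$, where
$$v^k=(1-\nu_k)G^k+\nu_kD^k,\qquad S^k=\sum_{i<k}\alpha_i\big[(1-\nu_i)\xi^i+\nu_iN^i\big].$$
We regard sequences as step functions of time, so that $G(t)=G^k$ on $[t_k,t_{k+1})$, and similarly for the others. For $0\le s<t$, the vector $D(t)$ is the convex combination
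$$D(t)=B(s,t)D(s)+\int_{(s,t]}G(u)\,d_uB(u,t).\tag{4}$$

Under (C2), fix $\ell$ and $q<1$ with $B(t,t+\ell)\le q$ for large $t$. Then $B(s,t)\le c_1e^{-c_0(t-s)}$ for $0\le s\le t$, with positive constants $c_0,c_1$. We have $\eta_j=(1-\beta_j)\int_{t_j}^\infty B(t_j,t)\,dt$ and $B(t_j,t+h)=B(t_j,t)B(t,t+h)$. Hence
$$r_{jk}:=(1-\beta_j)\int_{t_k}^\infty B(t_j,t)\,dt\le c_1e^{-c_0(t_k-t_j)}\eta_j\qquad(k\ge j).\tag{5}$$

### A.1 Limit profiles

In this subsection, assume $\sum\alpha_k=\infty$ and (C2).

Any sequence $T_i\to\infty$ has a subsequence along which $B_i(s,t)=B(T_i+s,T_i+t)$ converges for all rational $s<t$. Let $O$ be the union of the rational intervals $(s,t)$ with positive limit, and let $Z=\mathbb R\setminus O$. Monotonicity and multiplicativity of $B$ give two facts.

- If $(s,t)$ meets $Z$, then $B_i(s,t)\to0$.
- Each component $(a,b)$ of $O$ carries a positive nondecreasing function $W$ such that $B_i(s,t)\to W(s)/W(t)$ at its continuity points $s<t$.

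In particular, $B_i$ converges almost everywhere. We call the limit $B_\infty$ a *profile*. A profile is *$\vartheta$-convex* if, on every component $(a,b)$, the function $w=W^\vartheta$ is convex and $W(a+)=0$ whenever $a>-\infty$. In that case $w$ remains convex when extended by zero to the left of $a$.

**Lemma 1.** *Condition (C3) holds if and only if every profile is $\vartheta$-convex.*

*Proof.* Assume (C3). Then $w(t-h)+w(t+h)\ge2w(t)$ at triples of continuity points in a component. Shrinking such triples to a point $z\in(t-h,t)$ gives $w(z-)\ge w(z+)$. So $w$ is continuous and midpoint convex, hence convex. If $a$ is finite, take $t$ close to $a$ and $h=2(t-a)$. Then $B_i(t-h,t)\to0$, so $w(t+h)\ge2w(t)$. Letting $t\downarrow a$ gives $w(a+)=0$.

Conversely, suppose that the bracket in (C3) tends to a value below $2$ along $T_i$, and that a resulting profile is $\vartheta$-convex. Then $B_i(0,h)$ is bounded away from zero, so $(0,h)$ lies in a component $(a,b)$. Since $W$ vanishes at finite left endpoints, $a<0$. With $w$ extended by zero, the limit of the bracket is at least $(w(-h)+w(h-))/w(0)\ge2$. This is a contradiction. ∎

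Define the mass of a $\vartheta$-convex profile by $m=W/W'=\vartheta w/w'$ on $O$, using right derivatives, and by $m=0$ on $Z$.

**Lemma 2.** *The masses of $\vartheta$-convex profiles have the following properties.*

1. *$m\le\bar m:=\vartheta\ell/(1-q^\vartheta)$, and $m(t)\le\vartheta(t-a)$ on a component $(a,b)$.*
2. *On each component, $m$ has locally bounded variation and $\vartheta\,dt-dm\ge0$.*
3. *If such profiles converge a.e. to another one, their masses converge a.e. to its mass.*

*Proof.* Convexity gives $w'(t)\ge(w(t)-w(t-\ell))/\ell\ge(1-q^\vartheta)w(t)/\ell$. For finite $a$, it also gives $w'(t)\ge w(t)/(t-a)$. This proves part 1. Part 2 follows from the identity
$$\vartheta\,dt-dm=-\vartheta w\,d(1/w').\tag{6}$$
Comparing $w'$ with difference quotients gives, for a.e. $(t,h)$,
$$\frac{\vartheta h}{B_\infty(t,t+h)^{-\vartheta}-1}\le m(t)\le\frac{\vartheta h}{1-B_\infty(t-h,t)^\vartheta}.$$
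This also holds when $t\in Z$ is not an endpoint of a component, since the bounds are then $0$ and $\vartheta h$. For a.e. $t$, both bounds tend to $m(t)$ as $h\to0$. Passing first to the limit in the profiles and then in $h$ proves part 3. ∎

We will use an energy identity. On a component, let $y$ be locally Lipschitz and let $\nu(t)\in[0,1]$ be measurable. Put
$$g=y+my',\qquad v=(1-\nu)g+\nu y,\qquad K=\tfrac12m\|y\|^2.$$
Then $dK=\langle y,g-y\rangle dt+\frac12\|y\|^2dm$. For $\vartheta=(3+\underline\nu)/2$, completing the square gives
$$\langle g,v\rangle dt-dK=\Big[(1-\nu)\|g-\tfrac y2\|^2+\tfrac{\nu-\underline\nu}4\|y\|^2\Big]dt+\tfrac12\|y\|^2(\vartheta\,dt-dm).\tag{7}$$

### A.2 Sufficiency in Theorems 1 and 2

Assume (C1)–(C3) with $\vartheta=(3+\underline\nu)/2$, where $\underline\nu<1$ and $\liminf\nu_k\ge\underline\nu$. This covers both theorems.

Fix $\tau\ge\max\{1,\bar m/\vartheta\}$. On the windows $I_j=[j\tau,(j+1)\tau+1]$, define
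$$\Gamma_j=\sup_{I_j}\|G\|,\qquad A_j=\max\{\Gamma_j,\|D(j\tau)\|\},\qquad e_j=\sup_{t\in I_j}\|S(t)-S(j\tau)\|.$$
By (4), both $\|D\|$ and $\|v\|$ are at most $A_j$ on $I_j$. So $x$ moves by at most $C(A_j+e_j)$ there, and smoothness gives
$$\sup_{s,t\in I_j}|F(x(t))-F(x(s))|\le C(A_j^2+e_j^2).\tag{8}$$

**Lemma 3.** *Fix $F$, $x^0$ and the schedule. There is a constant $C$ such that, for every sequence of vectors $\{\xi^k\}$,*
$$\sum_jA_j^2\le C\Big(1+\sum_je_j^2\Big).$$

*Proof.* **Step 1: an averaged energy.** Fix a metric for convergence in $L^1_{\rm loc}$. The distance from $B(j\tau+\cdot,j\tau+\cdot)$ to the set of profiles tends to zero, because every subsequence has a further subsequence converging to a profile. For each $j$, choose a profile so that these distances tend to zero, and let $m_j$ be its mass. Set
$$V_j=\int_0^1\Big[F(x(j\tau+t))+\tfrac12m_j(t)\|D(j\tau+t)\|^2\Big]dt.$$
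Then $V_j\ge F_*$. By (8) and Lemma 2, $|V_{j+1}-V_j|\le C(A_j^2+e_j^2)$.

**Step 2: rescaled limits.** Consider indices $j\to\infty$ with $A_j>0$ and $e_j/A_j\to0$. The noise sequence may depend on $j$. We claim that $(V_{j+1}-V_j)/A_j^2$ has a subsequential limit that is nonpositive, and negative if $A_j/\Gamma_j$ is bounded.

Shift $I_j$ to $[0,\tau+1]$. Since $\alpha_k\to0$, we have $x(t)-x(s)=-\int_s^tv+o(A_j)$ uniformly. The Lipschitz continuity of $\nabla F$ and the Arzelà–Ascoli theorem let us pass to a subsequence along which:

- the shifted $B$ converges to a profile with mass $m$;
- $m_j\to m$ and $m_{j+1}\to m(\tau+\cdot)$ a.e., by Lemma 2;
- $G/A_j$ converges uniformly to a Lipschitz function $g$;
- the weights converge weak-* to a function $\nu(t)\in[\underline\nu,1]$;
- $D/A_j$ converges at all rational times.

By (4), $D/A_j$ converges a.e. to a function $y$ with $\|y\|\le1$. We have $y=g$ a.e. on $Z$. On each component, $(Wy)'=W'g$, that is, $g=y+my'$.

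From now on, let $v=(1-\nu)g+\nu y$ and $K=m\|y\|^2/2$ denote the limiting quantities. Apply the smoothness inequality on a partition of $[s,t]$, let $j\to\infty$, and then refine the partition. This gives
$$\frac{F(x(t))-F(x(s))}{A_j^2}\to-\int_s^t\langle g,v\rangle.$$

Let $\Pi$ be the measure equal to the right side of (7) on $O$, and to $\|g\|^2dt$ on $Z$. It is nonnegative. Integrate (7) over the parts of the components inside $(s,t)$ and sum. Since $K\ge0$, and $K\to0$ at finite left endpoints, we obtain for a.e. $s$ and $t$
$$\int_s^t\langle g,v\rangle\ge K(t)-K(s)+\Pi((s,t)).$$
Only countably many values of $s$ and $t$ are excluded here. Therefore
$$\lim\frac{V_{j+1}-V_j}{A_j^2}\le-\int_0^1\Pi((t,t+\tau))\,dt\le0.$$

Suppose that the limit is zero. Then $\Pi=0$ on $(0,\tau+1)$, and we show that $g\equiv0$ there. This is immediate a.e. on $Z$. On a component, (7) and $\underline\nu<1$ show that a.e. either $g=y/2$ or $y=0$. Almost everywhere on $\{y=0\}$ we have $y'=0$, hence $g=0$. So $g=y/2$ throughout, and $y=cW^{-1/2}$ for a constant vector $c$.

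If the component has left endpoint $a\ge0$, then $W(a+)=0$ and the boundedness of $y$ force $c=0$. Only a component $(a,b)$ containing $0$ remains. If $c\ne0$ there, then (7) gives $dm=\vartheta\,dt$ on $(0,\min\{b,\tau+1\})$. Since $m\le\bar m\le\vartheta\tau$, this forces $b<\tau+1$. It also gives $W(b-)<\infty$, so $g(b)\ne0$. But $g=0$ on $(b,\tau+1)$, which contradicts continuity.

Thus $g\equiv0$. This is impossible when $A_j/\Gamma_j$ is bounded, and the claim follows.

**Step 3: uniform inequalities.** Given $\varepsilon,\Lambda>0$, there are $C_\varepsilon$ and $c=c(\Lambda)>0$ such that, for all large $j$ and all noise sequences,
$$V_{j+1}-V_j\le\varepsilon A_j^2+C_\varepsilon e_j^2,$$
$$V_{j+1}-V_j\le-cA_j^2+e_j^2/c\qquad\text{if }A_j\le\Lambda\Gamma_j.$$
Otherwise, take violations at indices $j_i\to\infty$ with $C_\varepsilon=i$, or with $c=1/i$. The bound in Step 1 forces $e_{j_i}/A_{j_i}\to0$, and Step 2 gives a contradiction.

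**Step 4: summation.** We have $\|D(0)\|\le\Gamma_0$. For $j\ge1$, formula (4) gives $\|D(j\tau)\|\le\sum_{i<j}c_1e^{-c_0(j-i-1)\tau}\Gamma_i$. By Young's convolution inequality, there is $C_1$ with $\sum_{j\le J}A_j^2\le C_1\sum_{j\le J}\Gamma_j^2$ for every $J$.

Take $\Lambda^2=2C_1$, and call $j$ *good* if $A_j\le\Lambda\Gamma_j$. The other indices contribute at most $\frac12\sum_{j\le J}A_j^2$ to the right side. Hence
$$\sum_{j\le J}A_j^2\le2C_1\sum_{j\le J,\ j\text{ good}}A_j^2.$$
Take $\varepsilon=c/(4C_1)$, and let Step 3 hold for $j\ge j_0$. The earlier windows involve finitely many iterations. Lipschitz continuity therefore bounds their $A_j^2$, and also $|V_{j_0}|$, by $C(1+\sum e_j^2)$. Summing Step 3 gives
$$F_*\le V_{J+1}\le C\Big(1+\sum_je_j^2\Big)-\frac c{4C_1}\sum_{j\le J}A_j^2.\qquad∎$$

**Lemma 4.** *If $\{\xi^k\}$ are square-integrable martingale differences, then $\sum_j\mathbf Ee_j^2\le C\sum_k(\alpha_k^2+\eta_k^2)\mathbf E\|\xi^k\|^2$.*

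*Proof.* Let $\sigma_k=\sum_{i\ge k}\alpha_i\nu_i\beta_k\cdots\beta_i$ and $R^k=\sigma_kN^{k-1}$. Since $\sigma_k=\beta_k(\alpha_k\nu_k+\sigma_{k+1})$, the sequence $S^k+R^k$ is a martingale with increments
$$\big[\alpha_k(1-\nu_k)+(1-\beta_k)(\alpha_k\nu_k+\sigma_{k+1})\big]\xi^k.$$
The coefficient is at most $\alpha_k+\eta_k$.

Also $R^{k+1}=\lambda_kR^k+b_k\xi^k$, with deterministic $\lambda_k\in[0,1]$ and $b_k=(1-\beta_k)\sigma_{k+1}\le\eta_k$. Abel summation gives, for $k\ge l$,
$$\|R^k\|\le\|R^l\|+2\max_{l\le p\le k}\Big\|\sum_{l\le i<p}b_i\xi^i\Big\|.$$
Apply Doob's inequality to both martingales on each window. Each index belongs to a bounded number of windows, so these terms satisfy the stated bound. It remains to sum $\mathbf E\|R^l\|^2\le\sum_{i<l}r_{il}^2\,\mathbf E\|\xi^i\|^2$ over the first indices $l$ of the windows. By (5), this sum is at most $C\sum_i\eta_i^2\mathbf E\|\xi^i\|^2$. ∎

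*Completion of the proof.* Apply Lemmas 3 and 4 and (8) to the noise sequence $(\xi^0,\dots,\xi^{k-1},0,0,\dots)$, which produces the same $x^k$. With $u_k=1+\mathbf E[F(x^k)-F_*]$, Assumption 1 gives inductively
$$u_k\le C\Big(1+\sum_{i<k}(\alpha_i^2+\eta_i^2)u_i\Big).$$
Gronwall's inequality and (C1) show that $u_k$ is bounded, and hence so is $\mathbf E\|\xi^k\|^2$. The two lemmas now give $\mathbf E\sum_j(A_j^2+e_j^2)<\infty$. Consequently $\sum\alpha_k\mathbf E\|G^k\|^2<\infty$, and $G^k\to0$ almost surely. By (8), $F(x^k)$ converges almost surely. ∎

### A.3 Necessity in Theorems 1 and 2

Assume statement (a) of Theorem 1. We derive the conditions in turn, each time using those already proved.

#### The conditions on $\alpha_k$

Take $F(x)=\sqrt{1+x^2}$, for which $F'(x^k)\to0$ means $x^k\to0$. Without noise, the total displacement is at most $\sum\alpha_k$. Starting far away shows that $\sum\alpha_k=\infty$.

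Given positive numbers $b_k$ with $\sum b_k^2=\infty$, define *shocks* as follows. Independently for each $k$, let $\xi^k=\pm\max\{1,1/b_k\}$, each sign having probability $\frac12\min\{1,b_k^2\}$, and let $\xi^k=0$ otherwise. The variance is $1$, and almost surely there are infinitely many shocks. Conditionally on their times, the signs are independent and uniform.

If $\sum\alpha_k^2=\infty$, use $b_k=\alpha_k$ and $\nu_k=\underline\nu$. At each shock, $|x^{k+1}-x^k|\ge1-\underline\nu$ with conditional probability at least $1/2$. By Fatou's lemma this happens infinitely often with probability at least $1/2$, contradicting (a). So $\sum\alpha_k^2<\infty$.

#### Condition (C2)

Suppose that (C2) fails. We work in dimension one without noise, and prescribe $G^k\in[-1,1]$ and $\nu_k$ so that $G^0=1$ and
$$v^k>0,\qquad|G^{k+1}-G^k|\le C\alpha_kv^k.\tag{9}$$
Then $x^k$ decreases. Define $F'$ by linear interpolation of the values $F'(x^k)=G^k$, extended by constants. It is bounded and Lipschitz, and
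$$F(x^{k+1})-F(x^k)=-\tfrac12\alpha_kv^k(G^k+G^{k+1}).$$
It suffices to make $F(x^k)$ bounded below without a finite limit. In that case $x^k\to-\infty$, and $F$ is bounded below on $\mathbb R$ because the steps are bounded.

We proceed in stages. Stage $i$ has a parameter $\varepsilon\in(0,1/8]$ and starts at an index $o$ with $G^o,D^o>0$. Initially $o=0$ and $\varepsilon=1/8$.

**Choosing a window.** Put $Y_k=\sum_{j\le k}(1-\beta_j)$. Suppose first that $Y_k\to\infty$, and define
$$H(z)=\tfrac12\sum_k\alpha_k(\varepsilon-|Y_k-z|)_+^2,\qquad H_\pm(z)=\sum_{k:\ \pm(Y_k-z)>0}\alpha_k(\varepsilon-|Y_k-z|)_+.$$
The function $H$ is locally Lipschitz, and $H'=H_+-H_-$ outside $\{Y_k\}$. Since (C2) fails, $Y$ increases by less than $\varepsilon/2$ on arbitrarily long time intervals. So $H$ is unbounded.

For large $M$, consider the interval between the first point where $H=2M$ and the last earlier point where $H=M$. Choose $z\notin\{Y_k\}$ in it with $H'(z)>0$. At this point,
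$$H_-\le H_+,\qquad M\le H(z)\le\varepsilon H_+,\qquad H(z-\varepsilon/2)\le2H(z).\tag{10}$$
Let $p$, $p'$ and $r$ be the first indices with $Y_k>z-\varepsilon$, $Y_k>z$ and $Y_k\ge z+\varepsilon$, respectively. Put $A=H_+^{-1/2}$. Then $p\le p'<r$, and
$$Y_{r-1}-Y_p\le2\varepsilon,\qquad\varepsilon A^2(t_r-t_p)\ge1.$$
As $M\to\infty$, we have $p\to\infty$ and $A\to0$.

If instead $Y_k$ is bounded, the last two inequalities can be arranged directly. Take $p$ large, then $0<A<G^oe^{-(t_p-t_o)}$, and then $r$ large.

**The approach.** For $o\le k<p$, use $\nu_k=\underline\nu$. Set
$$G^k=\max\{G^oe^{-(t_k-t_o)},\,Ae^{-(t_p-t_k)}\}\qquad(o\le k\le p).$$
Then (9) holds, because $v^k\ge(1-\underline\nu)G^k$. Write $\bar A=G^p\ge A$. Choose the window so late that $\bar A\le\min\{G^o,D^o,2^{-i}\varepsilon^2\}$.

The approach lowers $F$ by $O(G^o+A)$. If $\bar A>A$, the first term is the maximum throughout, so $D^p\ge\min\{D^o,\bar A\}=\bar A$. This always happens when $Y_k$ is bounded.

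**A climb.** Put $\delta=\varepsilon^2\bar A/4$. A *climb* with slope $u\in(0,\bar A]$ starts at an index $l$ with $G^l=\bar A$. It uses $\nu_k=1$ for $l\le k<r-1$, and
$$G^k=\max\{-u,\ \bar A-\delta(t_k-t_l),\ \delta-\delta(t_{r-1}-t_k)\}\qquad(l\le k<r).$$
If $D^k\ge\delta$ for $l\le k<r$, then (9) holds. The next stage can then start at $r-1$, where $0<G^{r-1}\le\bar A$.

We have $G^k=-u$ except during a time $O(\varepsilon^{-2})$. So the climb raises $F$ by $u\sum_{l\le k<r}\alpha_kD^k+O(2^{-i})$, and its decreases total $O(2^{-i})$.

**Case 1: $D^p\ge\varepsilon^2\bar A$.** Climb from $p$ with $u=\varepsilon\bar A/4$. Then $D^k\ge(1-2\varepsilon)D^p-2\varepsilon u\ge\delta$. Up to $O(2^{-i})$, the objective rises by at least $u\delta(t_r-t_p)\ge\varepsilon^2/16$. Keep the same $\varepsilon$ for the next stage.

**Case 2: $D^p<\varepsilon^2\bar A$.** Here $\bar A=A$ and $Y_k\to\infty$. First descend, using $\nu_k=1$ and keeping $G^k=A$ through index $p'$. For $p\le k<p'$,
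$$D^k\le D^p+A(Y_k-Y_p)\le A(\varepsilon^2+\varepsilon-|Y_k-z|).$$
By (10), $\varepsilon^2(t_{p'}-t_p)\le8H(z-\varepsilon/2)\le16\varepsilon H_+$. The descent therefore lowers $F$ by at most $A^2(H_-+16\varepsilon H_+)\le1+16\varepsilon$.

Next climb from $p'$ with $u=(1-3\varepsilon)A$. For $p\le j\le k<r$ we have $\beta_{j+1}\cdots\beta_k\ge1-2\varepsilon$. Also $Y_{p'}-Y_{p-1}\ge\varepsilon$. Hence, for $p'\le k<r$,
$$D^k\ge(1-2\varepsilon)\varepsilon A-u(Y_k-z)=\varepsilon^2A+u(\varepsilon-|Y_k-z|)\ge\delta.$$
Up to $O(2^{-i})$, the climb raises $F$ by at least $u^2H_+=(1-3\varepsilon)^2>1/3$, and the net loss of the stage is at most $22\varepsilon$. Halve $\varepsilon$ for the next stage.

The net losses of all stages are summable, and the temporary descents are uniformly bounded. So $F(x^k)$ is bounded below. If Case 2 occurs infinitely often, $F(x^k)$ rises by at least $1/4$ infinitely often. Otherwise $\varepsilon$ is eventually constant and $F(x^k)\to\infty$. Both outcomes contradict (a), which proves (C2).

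#### The condition on $\eta_k$

By (C2), each $\eta_k$ is finite. If $\sum\eta_k^2=\infty$, take $F(x)=\sqrt{1+x^2}$, $\nu_k=1$, and shocks with $b_k=\eta_k$. Fix $T>0$ with $c_1e^{-c_0T}\le1/2$. Let $k(j)$ be the first index with $t_{k(j)}\ge t_j+T$.

If $x^k\to0$, then $G^k\to0$, and (C2) gives $D^k\to0$. So $S^{k(j)}-S^j\to0$. But the coefficient of $\xi^j$ in this difference is $\eta_j-r_{j,k(j)}\ge\eta_j/2$, by (5). At each shock, the difference therefore has modulus at least $1/2$ with conditional probability at least $1/2$. Fatou's lemma again contradicts (a).

#### Condition (C3)

This part uses only (C1) and (C2). We allow $\underline\nu=1$, that is, $\vartheta=2$, in order to cover Theorem 2.

Suppose that (C3) fails. By Lemma 1, some sequence $T_i\to\infty$ has a profile that is not $\vartheta$-convex. Let $\phi\in C_c^\infty(\mathbb R)$, and let $\nu$ be a step function with values in $\{\underline\nu,1\}$. Define
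$$y_\phi(t)=\phi(t)-\int_{-\infty}^tB_\infty(s,t)\phi'(s)\,ds,\qquad Q_\nu(\phi)=\int\phi\,[(1-\nu)\phi+\nu y_\phi]\,dt.$$
Integration by parts in (4) shows that $y_\phi$ is the a.e. limit of the shifted buffers driven by the inputs $\phi(t_k-T_i)$. Hence $\phi\mapsto y_\phi$ is a positive linear map, and $|y_\phi|\le\sup|\phi|$. If $\phi$ is supported in one component, then $y_\phi(t)=W(t)^{-1}\int^t\phi\,dW$ a.e. on that component.

**Lemma 5.** *There are $\nu$ and $\phi$ with $Q_\nu(\phi)<0$.*

*Proof.* Suppose that all these forms are nonnegative. We show that the profile is $\vartheta$-convex.

Let $z$ be a jump point of $W$, or a finite left endpoint with $W(z+)>0$. In the latter case put $W(z-)=0$. Fix a nonzero smooth bump $\phi_2\ge0$ in the component, to the right of $z$. Let $0\le\phi_1\le1$ equal $1$ near $z$ and be supported in $(z-h,z+h)$. On the support of $\phi_2$,
$$y_{\phi_1}\ge\frac{W(z+)-W(z-)}W\ge c>0,$$
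with $c$ independent of small $h$. Thus
$$Q_1(\phi_1-\varepsilon\phi_2)\le2h-\varepsilon c\int\phi_2+\varepsilon^2Q_1(\phi_2).$$
This is negative if $\varepsilon$ and then $h$ are small. So $W$ is continuous and vanishes at finite left endpoints.

Next let $\psi$ be smooth with compact support in a component. By uniform approximation we may use $\phi=-W\psi'$. Fubini's theorem gives
$$0\le Q_1(\phi)=\int\phi\psi\,dW=-\tfrac14\int(\psi^2)'\,d(W^2)=\tfrac14\int(\psi^2)''W^2\,dt.$$
Taking $\psi^2$ to be translates of mollifiers shows that $W^2$ is convex. This finishes the case $\underline\nu=1$.

Let $\underline\nu<1$. Lemma 2 with exponent $2$ shows that $m=W/W'$ is bounded and has locally bounded variation. Take continuity points $s<t$ of $m$ in a component. Let $y=W^{-1/2}$ on $[s,t]$, and let $y$ fall linearly to zero on the two adjacent intervals of length $h$. Let $\nu=\underline\nu$ on $[s,t]$ and $\nu=1$ elsewhere.

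Put $\phi=y+my'$. This bounded function may be used by approximation in $L^2$, because $W$ is locally Lipschitz. We have $y_\phi=y$, and $\phi=y/2$ a.e. on $[s,t]$. Integrating (7) and letting $h\to0$ gives
$$\int_{[s,t]}W^{-1}(\vartheta\,du-dm)\ge0.$$
Since $s$ and $t$ were arbitrary continuity points, $dm\le\vartheta\,dt$. By (6), $W^\vartheta$ is convex. This contradicts the choice of the profile. ∎

We now build an objective from $\nu$ and $\phi$. Thin out $\{T_i\}$ so that its gaps exceed $1$ and tend to infinity, and so that the translated supports of $\phi$ are disjoint. Let $\nu_k=\nu(t_k-T_i)$, where $T_i$ is nearest to $t_k$. For Theorem 2, use the prescribed sequence $\nu_k\to1$ instead. In $\mathbb R^2$, without noise, prescribe
$$G^k=\Big(\varepsilon\chi(t_k),\ \sum_i\phi(t_k-T_i)\Big),\qquad\chi(t)=\sum_ie^{-|t-T_i|},\qquad f_k=-\sum_{j<k}\alpha_j\langle G^j,v^j\rangle.$$

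By (C2), the buffer left by earlier bumps is $o(1)$ at the start of the $i$th bump. So the contribution of this bump to $f_k$ through the second coordinate tends to $-Q_\nu(\phi)>0$. Up to time $T_i$, the first coordinate contributes at least $-C\varepsilon^2i$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small. Then $f_k\to+\infty$.

It remains to interpolate. The function $\chi$ is bounded, $|\chi'|\le\chi$, and the second coordinate of the prescribed gradient and its time derivative are $O(\chi)$. Each $v^k$ is a nonnegative combination of $G^0,\dots,G^k$, so $\|v^k\|\le Cv^k_1$, where the subscript denotes the first coordinate. For large $k$, formula (4) gives $D^k_1\ge(1-q)e^{-\ell}\varepsilon\chi(t_k)$. Hence $\|G^{k+1}-G^k\|\le C\alpha_kv^k_1$ for all $k$.

The coordinate $x^k_1$ decreases to $-\infty$. Summing the last two bounds between any two indices gives
$$\|G^k-G^j\|\le C|x^k_1-x^j_1|,\qquad|f_k-f_j-\langle G^j,x^k-x^j\rangle|\le C|x^k_1-x^j_1|^2.$$

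We use Whitney's extension theorem in the following form [20, Ch. VI, Theorem 4]. Suppose that $f$ and $G$ are bounded on a closed subset of $\mathbb R^n$ and satisfy there
$$\|G(x)-G(x')\|\le C\|x-x'\|,\qquad|f(x')-f(x)-\langle G(x),x'-x\rangle|\le C\|x-x'\|^2.$$
Then they are the values and gradients of a bounded function on $\mathbb R^n$ with bounded Lipschitz gradient.

Interpolate $f_k$ linearly as a function of $x^k_1$, extend it constantly to the right, and mollify at unit scale. The resulting function $\Phi$ is bounded below and has bounded first and second derivatives. Moreover, $f_k-\Phi(x^k_1)$ is bounded. Apply Whitney's theorem to the values $f_k-\Phi(x_1^k)$ and gradients $G^k-(\Phi'(x^k_1),0)$, and add $\Phi(x_1)$ back.

We obtain a function $F$, bounded below and with bounded Lipschitz gradient, such that $F(x^k)=f_k$ and $\nabla F(x^k)=G^k$. QHM on $F$ follows the prescribed trajectory. Along it, $F(x^k)\to\infty$ and $\limsup\|\nabla F(x^k)\|\ge\varepsilon$. This completes the proofs of Theorems 1 and 2. ∎

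### A.4 Proof of Corollary 1

Write $\pi_{jk}=\beta_{j+1}\cdots\beta_k$. Telescoping gives $\sum_{k\ge j}(1-\beta_k)\pi_{jk}\le2$ and $\sum_{j\le k}(1-\beta_j)\pi_{jk}\le1$. The first bound implies
$$\eta_j\le2(1-\beta_j)\sup_{k\ge j}\frac{\alpha_k}{1-\beta_k}.\tag{11}$$
Together with the Cauchy–Schwarz inequality, the two bounds give
$$\sum_j\eta_j^2\le2\sum_j(1-\beta_j)^2\sum_{k\ge j}\pi_{jk}\frac{\alpha_k^2}{1-\beta_k}\le2\sum_k\frac{\alpha_k^2}{1-\beta_k}.$$
So (C1) holds. With sums taken over $t<t_k\le t+h$, we also have
$$(h-o(1))^2\le\sum\frac{\alpha_k^2}{1-\beta_k}\cdot\sum(1-\beta_k).$$
The first factor tends to zero, so the second tends to infinity. Hence $B(t,t+h)\to0$ for every $h>0$, which gives (C2) and (C3). ∎

## B Local Convergence Rate Proof

*Proof of Theorem 3.* Let $\rho_1$ and $\rho_0$ be the left and right endpoints of the stated interval. Regard $\beta^*$ in (3) as a function of $\rho$. The ratio $\beta^*/\rho$ increases strictly, from $\rho_1$ at $\rho=\rho_1$ to $1$ at $\rho=\rho_0$. Substitution shows that the right side of (2) equals
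$$\frac{(\rho-\beta^*)^2}{\beta^*(1-\rho)^2}.$$
This is $1$ at $\rho_1$ and $0$ at $\rho_0$. Each of the three factors in (2) is positive and strictly decreasing on $[\rho_1,\rho_0)$. So (2) has a unique solution, and both $\rho$ and $\beta^*$ decrease strictly in $\nu$.

For $\nu=0$ we have $P_\lambda(z)=(z-\beta)(z-1+\alpha\lambda)$, so $R^*=\rho_0$. Assume now that $\nu>0$, and hence $0<\beta^*<\rho$.

**The rate is attained.** At the parameters (3), the monic quadratics $P_\mu(z)$ and $(z-\rho)^2$ agree at $z=1$ and at $z=\beta^*$. They are therefore equal. Since $P_L(z)=\kappa P_\mu(z)-(\kappa-1)(z-1)(z-\beta^*)$, formula (3) gives $P_L(-\rho)=0$. Also $P_L(\rho)>0$ and $P_L(0)\le P_\mu(0)=\rho^2$. So the other root of $P_L$ lies in $[-\rho,\rho)$, and the rate is $\rho$.

**No other parameters do as well.** Suppose that $(\alpha,\beta)$ has rate at most $\rho$, and put $w=1/(\alpha\mu)$. The necessary conditions $P_\mu(\rho)\ge0$, $P_L(-\rho)\ge0$ and $P_\mu(0)\le\rho^2$ become
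$$w\le U(\beta):=\frac1{1-\rho}+\frac{\nu\beta}{\rho-\beta}\qquad(\beta<\rho),$$
$$w\ge\kappa V(\beta),\qquad V(\beta):=\frac1{1+\rho}-\frac{\nu\beta}{\rho+\beta},$$
$$w\,(1-\rho^2/\beta)\le1-\nu\qquad(\beta>0).$$
All three are equalities at $(\alpha^*,\beta^*)$. Since $U$ increases strictly and $V$ decreases strictly, the first two exclude $\beta<\beta^*$. They also force $\alpha=\alpha^*$ when $\beta=\beta^*$.

Suppose that $\beta>\beta^*$. If $\nu=1$, then $\beta^*=\rho^2$ and the third condition fails. If $\nu<1$, then $\beta^*>\rho^2$, and the last two conditions imply
$$h(\beta):=\kappa(1-\rho^2/\beta)V(\beta)\le1-\nu.$$
As functions of $p=1/\beta\in[1,1/\beta^*]$, the factors $1-\rho^2p$ and $\frac1{1+\rho}-\frac\nu{1+\rho p}$ are positive and concave. So $\log h$ is concave in $p$. At the endpoints,
$$h(\beta^*)=1-\nu,\qquad h(1)=\kappa(1-\rho)(1-\nu)>1-\nu,$$
because $\kappa(1-\rho)\ge2\kappa/(\kappa+1)>1$. Hence $h(\beta)>1-\nu$ on $(\beta^*,1]$, a contradiction. ∎
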